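# Limit Superior of Subdifferentials without Uniform Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be the lower epi-limit of an arbitrary net of lower semicontinuous functions on a Banach space. We prove that, wherever $f$ is finite, its approximate subdifferential is contained in the weak-star limit superior of their G-subdifferentials. A condition on finite dimensional sections is in fact enough. This removes uniform convergence from a theorem of Jourani and enlarges its left-hand side. If the epigraphs satisfy a local distance condition, weaker than Wijsman convergence, then the elements of the G-nucleus are approximated by bounded nets. The corresponding formula for sets holds with the best constant. For sequences satisfying the distance condition, these nets can always be replaced by subsequences if and only if the dual ball is weak-star angelic. As an application, the approximate subdifferential of a lower semicontinuous function with a quadratic minorant is exactly the limit of the G-subdifferentials of its Moreau–Yosida approximations.

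**Mathematics Subject Classification (2020):** 49J52, 49J53, 46B26

**Key words:** approximate subdifferential, G-subdifferential, epi-limit, Wijsman convergence, Ekeland variational principle, Moreau–Yosida approximation

## 1. Introduction

In 1999, Jourani [13] carried over to Banach spaces two finite dimensional stability results, one due to Ioffe [10] (following Kruger and Mordukhovich) and the other to Benoist [2]. His main theorem reads as follows.

**THEOREM 1.1** [13, Theorem 3.1]. *If a net $(f_j)$ of lower semicontinuous real functions on a Banach space converges uniformly near $x_0$ to a lower semicontinuous function $f$, then*
$$\partial_G f(x_0)\subset\limsup_{j,\ u\to x_0,\ f_j(u)\to f(x_0)}\partial_G f_j(u).$$

He showed that it is equivalent to the formula
$$\partial_A d(x_0,C)\subset\limsup_{j,\ u\in C_j\to x_0}5\,\partial_A d(u,C_j)\tag{1.1}$$
for closed sets converging in the bounded Hausdorff distance near a boundary point $x_0$ of $C$. Here $\partial_A$ is Ioffe's approximate subdifferential, which contains $\partial_G$.

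Geoffroy and Lassonde [8] later treated a weaker convergence, for Fréchet subgradients of the limit.

**THEOREM 1.2** ([8]; see [14, Sections 3–6]). *Let a sequence $(f_n)$ of lower semicontinuous functions be slice convergent to $f$, and let $\partial$ be a subdifferential which is trustworthy on the space. Then each Fréchet subgradient of $f$ at $x_0$ is a norm limit of elements $u_n^*\in\partial f_n(u_n)$, with $u_n\to x_0$ and $f_n(u_n)\to f(x_0)$.*

Lassonde [14] proved the stability of slopes under Wijsman convergence. Outside Asplund spaces, however, a Lipschitz function may have no Fréchet subgradient at any point. Epi-convergence is known to suffice in finite dimension [18, Corollary 8.47]. Subgradients of epi-limits in infinite dimension are studied by Penot [17] and, in smooth spaces, by Ledyaev and Treiman [15]. For convex functions which are uniformly bounded above on a ball of a weakly compactly generated space, weak-star approximation by sequences was obtained by Zagrodny [19] under Mosco convergence, and by Correa, Pérez-Aros and Santander [5, Theorem 5.7] under epi-convergence.

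Our main result, Theorem 3.2, improves Theorem 1.1 in three respects, in every Banach space.

- The net need not converge. One may take for $f$ its lower epi-limit, provided this is finite at $x_0$, and a weaker condition on finite dimensional sections suffices.
- The left-hand side becomes $\partial_A f(x_0)$. This set may be the whole dual space while $\partial_G f(x_0)$ is empty.
- On the right, $\partial_G f_j$ may be replaced by any subdifferential which obeys a fuzzy minimization rule.

In this generality the approximating subgradients may have to be unbounded. We therefore give a distance condition, with a constant $\kappa\ge1$, under which the elements of the G-nucleus have bounded approximations. Under this condition (1.1) holds with $\kappa$ in place of $5$, and $\kappa$ is best possible. Wijsman convergence, as well as the hypothesis of [13], gives $\kappa=1$. We also determine the spaces in which, under the same condition, nets can be replaced by subsequences. Our conclusions concern the weak-star topology, so they do not contain the norm convergence in Theorem 1.2.

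In the last section we show that, for functions with a quadratic minorant, the Moreau–Yosida approximations give equality in the main inclusion. Thus its left-hand side cannot be enlarged.

## 2. Notations and Preliminaries

Let $X\ne\{0\}$ be a real Banach space with closed unit ball $B_X$, and let $\mathcal F(X)$ be the family of its finite dimensional subspaces. For $L\in\mathcal F(X)$ and $x^*\in X^*$ put $B_L=B_X\cap L$ and $\|x^*\|_L=\sup_{h\in B_L}\langle x^*,h\rangle$. The space $X\times\mathbb R$ has the sum norm. The distance function and the indicator function of a set $C$ are denoted by $d(\cdot,C)$ and $\iota_C$. A property holds *frequently* along a net if it holds on a cofinal set of indices, and *eventually* if it holds from some index on.

Throughout, $(f_j)_{j\in J}$ is a net of proper lower semicontinuous (l.s.c.) functions from $X$ to $\mathbb R\cup\{+\infty\}$. The function $f:X\to[-\infty,+\infty]$ is l.s.c. and finite at $x_0$, and $z_0=(x_0,f(x_0))$.

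We use Ekeland's principle [7] in the following form. Let $Q$ be l.s.c. on a closed subset of a Banach space, let $Q(y_0)$ be finite with $Q(y_0)\le\inf Q+\delta$, and let $\eta>0$. Then some point $y_1$ of this set, with $Q(y_1)\le Q(y_0)$ and $\|y_1-y_0\|\le\delta/\eta$, minimizes $Q+\eta\|\cdot-y_1\|$ on it.

The approximate subdifferential [11, 12] is
$$\partial_A f(x_0)=\bigcap_{L\in\mathcal F(X)}\ \limsup_{x\to x_0,\ f(x)\to f(x_0)}\partial^-(f+\iota_{x+L})(x),$$
where $\partial^-$ is the Dini–Hadamard subdifferential and the limit superior consists of weak-star limits of nets. The G-normal cone $N_G(C,x)$ is the weak-star closure of $\bigcup_{\mu>0}\mu\,\partial_A d(x,C)$. We set
$$\partial_G f(x_0)=\{x^*:(x^*,-1)\in N_G(\operatorname{epi}f,z_0)\},$$
$$\partial_G^\mu f(x_0)=\{x^*:(x^*,-1)\in\mu\,\partial_A d(z_0,\operatorname{epi}f)\}.$$
The *G-nucleus* is $\tilde\partial_G f(x_0)=\bigcup_{\mu>0}\partial_G^\mu f(x_0)$. Clarke's subdifferential is denoted by $\partial_C$.

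We write $x^*\in\partial_{L,\varepsilon}f(x)$ if $f(x)$ is finite and, for some $r>0$,
$$f(x+h)\ge f(x)+\langle x^*,h\rangle-\varepsilon\|h\|\qquad\forall h\in rB_L.\tag{2.1}$$
Clearly
$$x^*\in\partial_{L,\varepsilon}f(x),\quad\|y^*-x^*\|_L\le\eta\quad\Longrightarrow\quad y^*\in\partial_{L,\varepsilon+\eta}f(x).\tag{2.2}$$
The next lemma is a standard reformulation of Ioffe's definition.

**LEMMA 2.1.** *One has $x^*\in\partial_A f(x_0)$ if and only if, for all $L\in\mathcal F(X)$ and $\varepsilon>0$, there is $x$ with $\|x-x_0\|\le\varepsilon$, $|f(x)-f(x_0)|\le\varepsilon$ and $x^*\in\partial_{L,\varepsilon}f(x)$.*

*Proof.* Dini–Hadamard and Fréchet subgradients coincide in finite dimension. With (2.2), this gives the necessity.

Conversely, fix $L$ and a Euclidean norm $|\cdot|$ on $L$ with $\|\cdot\|\le|\cdot|\le c\|\cdot\|$. Suppose that (2.1) holds. For $t>0$ put $\varphi_t(h)=2\varepsilon(|h|^2+t^2)^{1/2}$, and let $h_t$ minimize $f(x+h)-\langle x^*,h\rangle+\varphi_t(h)$ on $rB_L$. Comparison with $h=0$ and (2.1) give $|h_t|\le2t$, and $f(x+h_t)\to f(x)$ as $t\to0$. Let $y^*$ be a Hahn–Banach extension of $\varphi_t'(h_t)$, so that $\|y^*\|\le2c\varepsilon$. For small $t$ we have $x^*-y^*\in\partial^-(f+\iota_{x+L})(x+h_t)$. Since $c$ does not depend on $\varepsilon$, the sufficiency follows. $\square$

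**THEOREM 2.2** ([11, 12]; see also [13, Theorem 2.1]). *Let $C$ be closed and $x_0\in C$.*

*(i) If a convex $k$-Lipschitz function $\varphi$ has a local minimum over $C$ at $x_0$, then there is $u^*\in k\,\partial_A d(x_0,C)$ such that $-u^*$ is a subgradient of $\varphi$ at $x_0$.*

*(ii) For a locally Lipschitz function $g$, one has $\tilde\partial_G g=\partial_G g=\partial_A g\subset\partial_C g$. If $g$ is also convex, all these coincide with the subdifferential of convex analysis.*

*(iii) If $x^*\in\partial_A d(x_0,C)$, the point $x$ in Lemma 2.1 can be chosen in $C$.*

*(iv) $N_G(C,x_0)\subset\partial_A\iota_C(x_0)$ and $\partial_G f(x_0)\subset\partial_A f(x_0)$.*

Assertion (i) combines exact penalization [4, Proposition 2.4.3] with the sum rule.

Since the comparison with Theorem 1.1 rests on (iv), we recall why it holds. The set $\partial_A\iota_C(x_0)$ is weak-star closed by Lemma 2.1 and (2.2), so the first inclusion follows from (iii). Apply it to $\operatorname{epi}f$. For $x^*\in\partial_G f(x_0)$, $L\in\mathcal F(X)$ and $\varepsilon\le1/2$, we get $(x,a)\in\operatorname{epi}f$ within $\varepsilon$ of $z_0$ such that
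$$\langle x^*,h\rangle-t\le\varepsilon(\|h\|+|t|)$$
for all small $(h,t)\in L\times\mathbb R$ with $f(x+h)\le a+t$. Taking $h=0$ shows that $a=f(x)$. Put $\varepsilon'=3\varepsilon(1+\|x^*\|)$. The displayed inequality fails when $h\ne0$ and $t=\langle x^*,h\rangle-\varepsilon'\|h\|$. Hence $x^*\in\partial_{L,\varepsilon'}f(x)$, and Lemma 2.1 applies.

**DEFINITION 2.3.** Let $g$ be proper and l.s.c. A set-valued map $\partial g$ from $X$ to $X^*$ is *admissible* if it has the following property. Suppose that $g(w)$ is finite, that $p$ is continuous and sublinear, and that $g(w+y)+p(y)\ge g(w)$ for all small $y$. Then for each $\eta>0$ there are $u$ and $u^*\in\partial g(u)$ with
$$\|u-w\|\le\eta,\qquad|g(u)-g(w)|\le\eta,\qquad-u^*\le p+\eta\|\cdot\|.$$

This is a special case of the fuzzy minimization rule which defines trustworthiness. It therefore holds for the Fréchet subdifferential in Asplund spaces, the proximal subdifferential in Hilbert spaces and the Dini–Hadamard subdifferential in separable spaces [14, Section 6].

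In any Banach space $\tilde\partial_G g$ is admissible, with $u=w$: apply Theorem 2.2(i) to $(y,s)\mapsto s+p(y-w)$ on $\operatorname{epi}g$. Hence so are all larger maps, such as $\partial_G g$. In the same way $N_G(C,\cdot)$ is admissible for $\iota_C$. If $g$ is l.s.c. and Gâteaux differentiable, then $u\mapsto\{\nabla g(u)\}$ is admissible.

For set-valued maps $D_j$ from $X$ to $X^*$ we abbreviate
$$\operatorname{Ls}D_j=\limsup_{j,\ u\to x_0,\ f_j(u)\to f(x_0)}D_j(u).$$
Thus $x^*\in\operatorname{Ls}D_j$ means that, for all $L\in\mathcal F(X)$ and $\varepsilon>0$, there are frequently $u$ and $u^*\in D_j(u)$ with
$$\|u-x_0\|\le\varepsilon,\qquad|f_j(u)-f(x_0)|\le\varepsilon,\qquad\|u^*-x^*\|_L\le\varepsilon.\tag{2.3}$$
Replacing "frequently" by "eventually" defines $\operatorname{Li}D_j$. Adding the requirement $\|u^*\|\le M+\varepsilon$ defines $\operatorname{Ls}^M D_j$ and $\operatorname{Li}^M D_j$. In statements about sets $C_j$ and $C$, we take $f_j=\iota_{C_j}$ and $f=\iota_C$, so that (2.3) forces $u\in C_j$.

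*Remark 2.4.* If $x^*\in\operatorname{Ls}D_j$ along every cofinal subset of $J$, then $x^*\in\operatorname{Li}D_j$. Indeed, the indices for which (2.3) has no solution cannot then form a cofinal set. The same holds with the superscript $M$.

## 3. The Extended Theorems

**DEFINITION 3.1.** The net $(f_j)$ *clusters sectionally at $f$ around $x_0$* if the following holds for every $x$ with $(x,f(x))$ in some neighbourhood of $z_0$. For each $L\in\mathcal F(X)$ there are $r>0$, a subnet $(f_{j(i)})$ and points $x_i\to x$ such that $f_{j(i)}(x_i)\to f(x)$ and
$$\sup_{\eta>0}\ \liminf_i\ \inf_{k\in h+\eta B_L}f_{j(i)}(x_i+k)\ge f(x+h)\qquad\forall h\in rB_L.\tag{3.1}$$

**THEOREM 3.2.** *Let $X$ be any Banach space. Suppose that $(f_j)$ clusters sectionally at $f$ around $x_0$ and that each $\partial f_j$ is admissible. Then*
$$\partial_G f(x_0)\subset\partial_A f(x_0)\subset\limsup_{j,\ u\to x_0,\ f_j(u)\to f(x_0)}\partial f_j(u).\tag{3.2}$$

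Every net has a lower epi-limit, namely the l.s.c. function
$$\underline f(x)=\sup_{\eta>0}\ \liminf_j\ \inf_{x+\eta B_X}f_j.$$
The net epi-converges if $\limsup_j$ gives the same function.

**COROLLARY 3.3.** *Let each $\partial f_j$ be admissible. Then (3.2) holds in each of the following cases:*

*(a) $f=\underline f$ near $x_0$;*

*(b) $f$ is finite on a neighbourhood of $x_0$, and $f_j\to f$ uniformly on each finite dimensional compact subset of this neighbourhood.*

*In case (b), and in case (a) if the net epi-converges, one has $\partial_A f(x_0)\subset\operatorname{Li}\partial f_j$.*

*Moreover, for any net of nonempty closed sets $C_j$ and any point $x_0$ of $C=\{x:\liminf_j d(x,C_j)=0\}$,*
$$N_G(C,x_0)\subset\partial_A\iota_C(x_0)\subset\operatorname{Ls}N_G(C_j,\cdot).$$

*Proof.* (a) Suppose that $\underline f(x)$ is finite. For each pair $i=(j_0,\eta)$ there are $j(i)\ge j_0$ and $x_i\in x+\eta B_X$ with $|f_{j(i)}(x_i)-\underline f(x)|\le\eta$. This defines the subnet, and (3.1) follows from the definition of $\underline f(x+h)$.

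(b) Take the whole net and $x_j=x$, and use the lower semicontinuity of $f$.

The assertion about $\operatorname{Li}$ follows from Remark 2.4. The last one is a case of (a), since $\iota_C$ is the lower epi-limit of $(\iota_{C_j})$. $\square$

Each of (a) and (b) contains Theorem 1.1. The following examples show what is gained, and that unbounded nets cannot be avoided.

**EXAMPLE 3.4.** (a) Let $f(x)=-\|x\|^{1/2}$ on $\ell_2$. Every $y\ne0$ is the gradient of $f$ at $-y/(4\|y\|^3)$, and every set $x^*+L^\perp$ contains vectors of arbitrarily large norm. So $\partial_A f(0)=\ell_2$.

On the other hand, $\operatorname{epi}f=\{(x,s):\|x\|\ge(s^-)^2\}$. If $(x,s)\in\operatorname{epi}f$ and $|s|,|t|\le\eta$, a radial displacement of $x$ gives $d((x,t),\operatorname{epi}f)\le2\eta|t-s|$. By Theorem 2.2(iii), every element of $\partial_A d((0,0),\operatorname{epi}f)$ has last coordinate zero. So $\partial_G f(0)=\emptyset$.

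(b) Let $(e_n)$ be the usual basis of $\ell_2$ and $f_n(x)=-\max\{0,1-n^2\|x-e_n/n\|\}$. On each finite dimensional subspace, $f_n=0$ for large $n$. Thus Corollary 3.3(b) applies with $f=0$, although $\underline f(0)=-1$.

(c) Let $X$ be infinite dimensional. By the Josefson–Nissenzweig theorem [6, Chapter XII], there is a weak-star null sequence $(x_n^*)$ of unit vectors. The functions $f_n(x)=-|\langle x_n^*,x\rangle|^{1/2}$ epi-converge to $f=0$. If $\langle x_n^*,u\rangle=0$, then $\partial_A f_n(u)$ is empty. Otherwise it consists of one element, of norm at least $\frac12\|u\|^{-1/2}$. Hence, at $x_0=0$, the set $\operatorname{Ls}^M\partial_A f_n$ is empty for every $M$.

The next condition restores boundedness.

**DEFINITION 3.5.** Let $C_j$ and $C$ be nonempty closed subsets of a Banach space, and let $\kappa\ge1$. Condition $(D_\kappa)$ holds at a point of $C$ if this point has a neighbourhood $U$ such that
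$$\liminf_j d(z,C_j)=0\quad\forall z\in C\cap U,\qquad\quad d(z,C)\le\kappa\liminf_j d(z,C_j)\quad\forall z\in U.$$
It holds *strongly* if, in addition, $d(z,C_j)\to0$ for all $z\in C\cap U$.

The strong form passes to subnets. It holds in the following situations.

1. The distance functions converge pointwise on $U$. Then $\kappa=1$. This covers Wijsman convergence, the hypothesis of (1.1), and the epigraphs in Theorem 1.1.
2. The net is Wijsman convergent for some equivalent norm. This covers the epigraphs of slice convergent sequences [14, Theorem 3.4].
3. The sets $C_j$ are convex, contain a fixed ball with centre $\bar z$ and radius $R$, and converge to $C$ in the sense of Kuratowski. Indeed, if $s>\liminf_j d(z,C_j)$, then $(Rz+s\bar z)/(R+s)$ lies frequently in $C_j$, hence in $C$. So $d(z,C)\le s\|z-\bar z\|/R$.

**THEOREM 3.6.** *Suppose that $\operatorname{epi}f_j$ and $\operatorname{epi}f$ satisfy $(D_\kappa)$ at $z_0$ and that each $\partial f_j$ is admissible. Then*
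$$\partial_G^\mu f(x_0)\subset\operatorname{Ls}^{\kappa\mu}\partial f_j\qquad\forall\mu>0.$$
*If $(D_\kappa)$ holds strongly, $\operatorname{Ls}$ may be replaced by $\operatorname{Li}$.*

**THEOREM 3.7.** *If nonempty closed subsets $C_j$ and $C$ of $X$ satisfy $(D_\kappa)$ at $x_0\in C$, then*
$$\partial_A d(x_0,C)\subset\limsup_{j,\ u\in C_j\to x_0}\kappa\,\partial_A d(u,C_j).\tag{3.3}$$
*If $(D_\kappa)$ holds strongly, the limit superior may be replaced by $\operatorname{Li}$.*

*Conversely, if the sets are convex and the inclusion with $\operatorname{Li}$ holds at every $x_0\in C$, then $(D_\kappa)$ holds strongly with $U=X$.*

The constant in (3.3) cannot be lowered for any $\kappa\ge1$. In $\ell_2$, put $a_n=\kappa^{-1}e_1+(1-\kappa^{-2})^{1/2}e_n$ for $n\ge2$, and let
$$C_n=\{x:\langle a_n,x\rangle\le0\},\qquad C=\{x:\langle e_1,x\rangle\le0\}.$$
Then $d(\cdot,C_n)\to\kappa^{-1}d(\cdot,C)$ pointwise, and at $x_0=0$ both sides of (3.3) equal the segment $[0,e_1]$.

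We turn to sequences. The ball $B_{X^*}$ is *weak-star angelic* if each point in the weak-star closure of a set $A\subset B_{X^*}$ is the weak-star limit of a sequence in $A$. Sequential and topological limits of subgradients of a single function were compared by Borwein and Fitzpatrick [3].

**THEOREM 3.8.** *For a Banach space $X$ the following are equivalent.*

*(i) $B_{X^*}$ is weak-star angelic.*

*(ii) Whenever a sequence $(f_n)$ satisfies the hypotheses of Theorem 3.6 and $x^*\in\tilde\partial_G f(x_0)$, there are $n_1<n_2<\cdots$, points $u_k$ and $u_k^*\in\partial f_{n_k}(u_k)$ such that*
$$u_k\to x_0,\qquad f_{n_k}(u_k)\to f(x_0),\qquad u_k^*\xrightarrow{w^*}x^*.$$

*(iii) The conclusion of (ii) holds with $\partial=\partial_C$ whenever the $f_n$ have a common Lipschitz constant, $f_n\to f$ uniformly on $X$, and $x^*\in\partial_G f(x_0)$.*

The space $X$ is *weakly Lindelöf determined* if it has a linearly dense subset $\Gamma$ on which each $x^*\in X^*$ has countable support. All weakly compactly generated spaces have this property [9].

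**COROLLARY 3.9.** *Let $X$ be weakly Lindelöf determined, and let a sequence $(f_n)$ satisfy the hypotheses of Theorem 3.6, with $(D_\kappa)$ holding strongly. Then for each $x^*\in\tilde\partial_G f(x_0)$ there are $u_n$ and $u_n^*\in\partial f_n(u_n)$, defined for all large $n$, such that $u_n\to x_0$, $f_n(u_n)\to f(x_0)$ and $u_n^*\xrightarrow{w^*}x^*$.*

In view of situation 3 above, this extends the approximation of subgradients in [19] and [5, Theorem 5.7] to nonconvex functions. We do not know whether an angelic dual ball suffices in Corollary 3.9.

## 4. Proof of Theorem 3.2

We first transfer a subgradient from $f$ to some $f_j$ along a finite dimensional section. Only afterwards, with $j$ fixed, do we leave the section. For this reason no uniformity in the other directions is needed.

**LEMMA 4.1.** *Let $g$ be l.s.c. and finite at $v$, let $L\in\mathcal F(X)$, and let $\varepsilon,r>0$ and $0<\delta<\varepsilon r$. Suppose that*
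$$g(v+h)\ge g(v)+\langle x^*,h\rangle-\varepsilon\|h\|-\delta\qquad\forall h\in rB_L.$$
*Then there is $w$ such that $x^*\in\partial_{L,2\varepsilon}g(w)$ and*
$$\|w-v\|\le\delta/\varepsilon,\qquad|g(w)-g(v)|\le(2+\|x^*\|/\varepsilon)\,\delta.$$

*Proof.* Let $k$ minimize $g(v+h)-\langle x^*,h\rangle+2\varepsilon\|h\|$ on the compact set $rB_L$, and put $w=v+k$. Then
$$g(v)+\varepsilon\|k\|-\delta\le g(w)-\langle x^*,k\rangle+2\varepsilon\|k\|\le g(v).$$
This gives both estimates. In particular $\|k\|<r$, so minimality and the triangle inequality give $x^*\in\partial_{L,2\varepsilon}g(w)$. $\square$

The second lemma is essentially the penalization argument behind Ioffe's minimality theorems for approximate subdifferentials [10–12]. We prove it in the form needed here.

**LEMMA 4.2.** *Let $g$ be proper and l.s.c., let $\partial g$ be admissible, and let $x^*\in\partial_{L,\varepsilon}g(x)$. For each $\eta>0$ there are $u$ and $u^*\in\partial g(u)$ with*
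$$\|u-x\|\le\eta,\qquad|g(u)-g(x)|\le\eta,\qquad\|u^*-x^*\|_L\le\varepsilon+\eta.$$

*Proof.* The function $q(y)=g(x+y)-g(x)-\langle x^*,y\rangle+\varepsilon\|y\|$ is l.s.c. and vanishes at $0$. Choose $r\in(0,\eta]$ so small that
$$q\ge0\ \text{ on }2rB_L,\qquad q\ge-\eta\ \text{ on }rB_X,\qquad(\|x^*\|+\varepsilon)r\le\eta.$$
Put $\delta=\eta r/2$. The open set $\{q>-\delta\}$ contains the compact set $2rB_L$, hence also $2rB_L+\theta B_X$ for some $\theta>0$. Put $K=\eta/\theta$ and $Q=q+Kd(\cdot,L)$.

Let $y\in rB_X$. A nearest point to $y$ in $L$ lies in $2rB_L$. So $q(y)>-\delta$ if $d(y,L)\le\theta$, while $Q(y)\ge0$ otherwise. Thus $Q\ge Q(0)-\delta$ on $rB_X$.

Ekeland's principle gives $y_1$, with $\|y_1\|\le r/2$ and $Q(y_1)\le0$, which minimizes $Q+\eta\|\cdot-y_1\|$ on $rB_X$. Put $w=x+y_1$. Since $-\eta\le q(y_1)\le0$, we have $|g(w)-g(x)|\le2\eta$. By subadditivity, $g(w+y)+p(y)\ge g(w)$ for $\|y\|\le r/2$, where
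$$p(y)=-\langle x^*,y\rangle+(\varepsilon+\eta)\|y\|+Kd(y,L).$$
Admissibility gives $u$ and $u^*\in\partial g(u)$ with $\|u-x\|\le2\eta$, $|g(u)-g(x)|\le3\eta$ and $-u^*\le p+\eta\|\cdot\|$. Restricting the last inequality to $L$, we get $\|u^*-x^*\|_L\le\varepsilon+2\eta$. It remains to replace $\eta$ by $\eta/3$. $\square$

*Proof of Theorem 3.2.* The first inclusion is Theorem 2.2(iv). Let $x^*\in\partial_A f(x_0)$, and fix $L\in\mathcal F(X)$, $j_0\in J$ and a small $\varepsilon>0$. Take $x$ as in Lemma 2.1, and then a subnet and points $x_i$ as in Definition 3.1. Let $r>0$ be such that both (2.1) and (3.1) hold. Choose $\delta\in(0,\varepsilon r)$ with
$$\delta/\varepsilon\le\varepsilon,\qquad(2+\|x^*\|/\varepsilon)\,\delta\le\varepsilon.$$

The continuous function $\ell(h)=f(x)+\langle x^*,h\rangle-\varepsilon\|h\|$ satisfies $\ell(h)\le f(x+h)$ on $rB_L$. By (3.1), each point of $rB_L$ has a neighbourhood in $L$ on which eventually $f_{j(i)}(x_i+\cdot)\ge\ell-\delta/2$. By compactness, this inequality eventually holds on all of $rB_L$. Fix such an $i$ for which also
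$$j:=j(i)\ge j_0,\qquad\|x_i-x\|\le\varepsilon,\qquad|f_j(x_i)-f(x)|\le\delta/2.$$

Lemma 4.1 applies to $g=f_j$ and $v=x_i$. It gives $w$ with $x^*\in\partial_{L,2\varepsilon}f_j(w)$, $\|w-x_0\|\le3\varepsilon$ and $|f_j(w)-f(x_0)|\le3\varepsilon$. Lemma 4.2, applied at $w$ with $\eta=\varepsilon$, now gives $u$ and $u^*\in\partial f_j(u)$ with
$$\|u-x_0\|\le4\varepsilon,\qquad|f_j(u)-f(x_0)|\le4\varepsilon,\qquad\|u^*-x^*\|_L\le3\varepsilon.$$
Hence $x^*\in\operatorname{Ls}\partial f_j$. $\square$

## 5. Proofs of Theorems 3.6 and 3.7

The constant $K$ in Lemma 4.2 is not controlled. Under $(D_\kappa)$ we use instead a sublinear penalty whose Lipschitz constant does not depend on $L$.

**LEMMA 5.1.** *Let subsets $C_j$ and $C$ of a Banach space $Z$ satisfy $(D_\kappa)$ at $\bar z\in C$. Let $z^*\in\mu\,\partial_A d(\bar z,C)$, $M=\kappa\mu$, $L\in\mathcal F(Z)$ and $\varepsilon>0$. Then there is a sublinear function $p:Z\to\mathbb R$ with*
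$$p\le(M+\varepsilon)\|\cdot\|\ \text{ on }Z,\qquad p\le-z^*+2\varepsilon\|\cdot\|\ \text{ on }L,\tag{5.1}$$
*such that frequently there is $w\in C_j$ with $\|w-\bar z\|\le2\varepsilon$ and*
$$p(z-w)\ge0\quad\text{for all }z\in C_j\text{ near }w.\tag{5.2}$$

*Proof.* By Theorem 2.2(iii), there are $z_1\in C$ and $R>0$ such that $\|z_1-\bar z\|\le\varepsilon$, $z_1+RB_Z\subset U$ and
$$\mu\,d(z_1+h,C)\ge\langle z^*,h\rangle-\varepsilon\|h\|\qquad\forall h\in RB_L.\tag{5.3}$$
Define
$$\psi(y)=\inf_{h\in L}\{M\|y-h\|-\langle z^*,h\rangle+\varepsilon\|h\|\}.$$
Since $\|z^*\|\le\mu\le M$, the expression in braces is at least $\varepsilon\|h\|-M\|y\|$. At $h=0$ it equals $M\|y\|$. Hence $\psi$ is finite and sublinear, $\psi\le M\|\cdot\|$, and the infimum may be restricted to $\|h\|\le2M\|y\|/\varepsilon$. Taking $h=y$ for $y\in L$, we see that $p=\psi+\varepsilon\|\cdot\|$ satisfies (5.1).

Put $r=\min\{\varepsilon,\varepsilon R/(2M)\}$, and choose $\delta\in(0,r/4]$ with $(1+M)\delta\le\varepsilon r/4$. Distance functions are $1$-Lipschitz and $RB_L$ is compact. So (5.3) and $(D_\kappa)$ imply that eventually
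$$M\,d(z_1+h,C_j)\ge\langle z^*,h\rangle-\varepsilon\|h\|-\delta\qquad\forall h\in RB_L.$$
For such $j$ put $S_j=(C_j-z_1)\cap rB_Z$. If $y\in S_j$, then $\|y-h\|\ge d(z_1+h,C_j)$, and the infimum defining $\psi(y)$ may be restricted to $RB_L$. Therefore $\psi\ge-\delta$ on $S_j$.

Since $z_1\in C\cap U$, there is frequently $y_0\in S_j$ with $\|y_0\|\le\delta$, and then $\psi(y_0)\le M\delta$. Ekeland's principle gives $y_1\in S_j$ which minimizes $\psi+\varepsilon\|\cdot-y_1\|$ on $S_j$ and satisfies
$$\|y_1-y_0\|\le(1+M)\delta/\varepsilon\le r/4.$$
Thus $\|y_1\|\le r/2$, and for $y\in S_j$
$$p(y-y_1)\ge\psi(y)-\psi(y_1)+\varepsilon\|y-y_1\|\ge0.$$
The point $w=z_1+y_1$ has the required properties. $\square$

*Proof of Theorem 3.6.* Let $x^*\in\partial_G^\mu f(x_0)$, $L\in\mathcal F(X)$ and $0<\varepsilon<1/4$. Apply Lemma 5.1 to the epigraphs at $z_0$, with $z^*=(x^*,-1)$ and the subspace $L\times\mathbb R$. Take one of the resulting indices $j$ and write $w=(v,s)$. By (5.1),
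$$p(0,-t)\le-(1-2\varepsilon)t\qquad\forall t\ge0.\tag{5.4}$$
Together with (5.2), this forces $s=f_j(v)$.

By (5.4) and subadditivity, for each $y\in X$ the continuous function $t\mapsto p(y,-t)$ decreases strictly from $+\infty$ to $-\infty$. Let $q(y)$ be its zero. The epigraph of $q$ is the convex cone $\{(y,t):p(y,-t)\le0\}$, so $q$ is sublinear.

Put $M'=(M+\varepsilon)/(1-2\varepsilon)$. From (5.1) and (5.4) we get $p(y,-M'\|y\|)\le0$. Hence $q\le M'\|\cdot\|$, and so $|q|\le M'\|\cdot\|$. For $h\in L$, the second part of (5.1) at the point $(h,-q(h))$ gives
$$q(h)\le-\langle x^*,h\rangle+2\varepsilon(1+M')\|h\|.\tag{5.5}$$

We claim that $f_j(v+y)+q(y)\ge f_j(v)$ for all small $y$. If this failed at a small $y$, then for $t$ slightly larger than $q(y)$ the point $(v+y,s-t)$ would lie in $\operatorname{epi}f_j$ and near $w$. Since $p(y,-t)<0$, this would contradict (5.2).

Admissibility with $\eta=\varepsilon$, together with (5.5), gives $u$ and $u^*\in\partial f_j(u)$ such that
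$$\|u-x_0\|\le3\varepsilon,\qquad|f_j(u)-f(x_0)|\le3\varepsilon,$$
$$\|u^*\|\le M'+\varepsilon,\qquad\|u^*-x^*\|_L\le(3+2M')\varepsilon.$$
Since $M'\to\kappa\mu$ as $\varepsilon\to0$, the inclusion follows. Remark 2.4 gives the last assertion. $\square$

*Proof of Theorem 3.7.* Let $x^*\in\partial_A d(x_0,C)$ and apply Lemma 5.1 with $\mu=1$. The function $p(\cdot-w)$ is convex and $(\kappa+\varepsilon)$-Lipschitz, and it has a local minimum over $C_j$ at $w$. By Theorem 2.2(i), there is $u^*\in\partial_A d(w,C_j)$ with $-(\kappa+\varepsilon)u^*\le p$. Since $\|u^*\|\le1$, (5.1) gives $\|\kappa u^*-x^*\|_L\le3\varepsilon$. This proves (3.3), and Remark 2.4 gives the version with $\operatorname{Li}$.

For the converse, note that $0\in\partial_A d(x_0,C)$ for each $x_0\in C$. Hence $d(x_0,C_j)\to0$.

Now let $x\notin C$ and $0<\eta<1$. By Ekeland's principle, some $x_0\in C$ minimizes $\varphi=\|x-\cdot\|+\eta\|\cdot-x_0\|$ over $C$. Theorem 2.2(i) gives $x^*\in\partial_A d(x_0,C)$ with
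$$(1+\eta)\langle x^*,x-x_0\rangle\ge\varphi(x_0)-\varphi(x)\ge(1-\eta)\,d(x,C).$$
If $u\in C_j$ and $u^*\in\kappa\,\partial_A d(u,C_j)$, convexity gives
$$\kappa\,d(x,C_j)\ge\langle u^*,x-u\rangle\ge\langle u^*,x-x_0\rangle-\kappa\|u-x_0\|.$$
Using the hypothesis with $L=\mathbb R(x-x_0)$, we obtain
$$\kappa\liminf_j d(x,C_j)\ge\langle x^*,x-x_0\rangle\ge\frac{1-\eta}{1+\eta}\,d(x,C).$$
Let $\eta\to0$. $\square$

## 6. Proofs of Theorem 3.8 and Corollary 3.9

Fix unit vectors $e\in X$ and $e^*\in X^*$ with $\langle e^*,e\rangle=1$.

*(i) implies (ii).* We use a translation device known for topological groups [16]. Let $x^*\in\partial_G^\mu f(x_0)$. Let $A_k$ be the set of all $u^*\in\partial f_n(u)$, over all $n\ge k$ and $u\in X$, for which
$$\|u-x_0\|\le\frac1k,\quad|f_n(u)-f(x_0)|\le\frac1k,\quad\|u^*\|\le\kappa\mu+1,\quad|\langle u^*-x^*,e\rangle|\le\frac1{2k}.$$
By Theorem 3.6, $x^*$ lies in the weak-star closure of each $A_k$. It therefore lies in the weak-star closure of the bounded set $\bigcup_k(A_k+e^*/k)$. By (i), some sequence $a_m+e^*/k_m$, with $a_m\in A_{k_m}$, converges weak-star to $x^*$. Since
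$$\langle a_m+e^*/k_m-x^*,e\rangle\ge\frac1{2k_m},$$
we have $k_m\to\infty$. So $a_m\to x^*$ weak-star, and a subsequence gives (ii).

*(ii) implies (iii).* Uniform convergence gives $(D_1)$ for the epigraphs. By Theorem 2.2(ii), $\partial_C f_n$ is admissible and $\partial_G f=\tilde\partial_G f$.

*(iii) implies (i).* Suppose that (i) fails. Then $X$ is infinite dimensional. After a translation and a scaling, there is $A\subset B_{X^*}$ which has $0$ in its weak-star closure and contains no weak-star null sequence. Passing to a subset of $A$, and changing the signs of $e$ and $e^*$ if necessary, we may assume that $\langle a,e\rangle\ge0$ for all $a\in A$.

Let $\mathfrak m$ be the density character of $X$. In $B_{X^*}$ the origin has a base of at most $\mathfrak m$ weak-star neighbourhoods, so we may also assume that $A$ has at most $\mathfrak m$ elements. By Riesz's lemma, a maximal $\frac12$-separated subset of the unit sphere of $X$ has dense span, hence at least $\mathfrak m$ elements. We can therefore choose unit vectors $v_a$, $a\in A$, at mutual distances at least $\frac12$.

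For $m\ge1$ and $a\in A$ put $c_{m,a}=4^{-m}v_a$, $r_m=4^{-m}/8$ and
$$b_{m,a}(x)=\tfrac12\max\{0,\ r_m-\|x-c_{m,a}\|\},$$
$$\beta_{m,a}(x)=\max\bigl\{-b_{m,a}(x),\ \min\{b_{m,a}(x),\ \langle a-e^*,x-c_{m,a}\rangle\}\bigr\}.$$
The function $\beta_{m,a}$ is $2$-Lipschitz, satisfies $|\beta_{m,a}|\le r_m/2$, and vanishes outside the ball $c_{m,a}+r_mB_X$. These balls are pairwise disjoint, and those with $m\le n$ are at mutual distances at least $4^{-n-1}$. Define
$$f_n=e^*+\sum_{m\le n}\sum_{a\in A}\beta_{m,a},\qquad f=e^*+\sum_{m\ge1}\sum_{a\in A}\beta_{m,a}.$$
At each point at most one $\beta_{m,a}$ is nonzero, so each double sum has the form $\sup\beta_{m,a}^+-\sup\beta_{m,a}^-$. Hence $f_n$ and $f$ are $5$-Lipschitz. Also $|f-f_n|\le r_{n+1}/2$ on $X$.

Near $c_{m,a}$ the function $f$ is affine with gradient $a$. Given $L$ and $\varepsilon$, choose $a\in A$ with $\|a\|_L\le\varepsilon$. Then $0\in\partial_{L,\varepsilon}f(c_{m,a})$ for all $m$, and $c_{m,a}\to0$ as $m\to\infty$. Thus $0\in\partial_A f(0)=\partial_G f(0)$.

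Near any given point, $f_n$ equals $e^*+\beta_{m,a}$ for a single pair $(m,a)$. This function is formed by a minimum and a maximum from $e^*+b_{m,a}$, $e^*-b_{m,a}$ and an affine function with gradient $a$. By [4, Propositions 2.3.1 and 2.3.12], every $u^*\in\partial_C f_n(u)$ has the form
$$u^*=(1-\theta)a+\theta b^*,\qquad a\in A,\quad0\le\theta\le1,\quad\|b^*-e^*\|\le\tfrac12.$$
Here $\langle u^*,e\rangle\ge\theta/2$ and $\|u^*-a\|\le5\theta/2$. Therefore
$$d(u^*,A)\le5\langle u^*,e\rangle.\tag{6.1}$$
A weak-star null sequence of such subgradients would thus give a weak-star null sequence in $A$. So (iii) fails. $\square$

*Remark 6.1.* In any infinite dimensional space the same construction can be started from the unit sphere of $X^*$. Then (6.1) shows that weak-star convergence cannot be replaced by norm convergence in Theorem 3.2, even for uniformly convergent Lipschitz functions.

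*Proof of Corollary 3.9.* Let $x^*\in\partial_G^\mu f(x_0)$. For each finite $F\subset\Gamma$ and each $k\ge1$, Theorem 3.6 gives an integer $N(F,k)$ with the following property. For $n\ge N(F,k)$ we can select a pair $(u,u^*)=(u_{F,k,n},u^*_{F,k,n})$ with $u^*\in\partial f_n(u)$, $\|u^*\|\le\kappa\mu+1$ and
$$\|u-x_0\|\le\frac1k,\qquad|f_n(u)-f(x_0)|\le\frac1k,\qquad|\langle u^*-x^*,\gamma\rangle|\le\frac1k\quad\forall\gamma\in F.$$

Let $\Gamma_0$ be the support of $x^*$ in $\Gamma$. Obtain $\Gamma_{m+1}$ by adding to $\Gamma_m$ the supports of all $u^*_{F,k,n}$ with $F\subset\Gamma_m$. The set $\Gamma_\infty=\bigcup_m\Gamma_m$ is countable. Write it as an increasing union of finite sets $F_k$, and take a strictly increasing sequence of integers $N_k\ge N(F_k,k)$.

For $N_k\le n<N_{k+1}$, let $(u_n,u_n^*)$ be the pair selected for $(F_k,k,n)$. Then $u_n\to x_0$, $f_n(u_n)\to f(x_0)$, and $u_n^*\to x^*$ pointwise on $\Gamma_\infty$. On $\Gamma\setminus\Gamma_\infty$, all the $u_n^*$ and $x^*$ vanish. Since $(u_n^*)$ is bounded and $\Gamma$ is linearly dense, $u_n^*\to x^*$ weak-star. $\square$

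## 7. An Application to Moreau–Yosida Approximations

Suppose that $f\ge-c(1+\|\cdot\|^2)$ for some $c>0$, and put
$$f_\lambda(x)=\inf_{v\in X}\Bigl\{f(v)+\frac1{2\lambda}\|x-v\|^2\Bigr\}.$$
For small $\lambda>0$ these functions are finite and locally Lipschitz, and they increase pointwise to $f$ as $\lambda\downarrow0$ [1]. In particular they epi-converge to $f$.

Jourani [13, Theorem 5.4] proved that $\partial_G f(x_0)\subset\operatorname{Ls}\partial_G f_\lambda$. The next theorem identifies the right-hand side. Together with Example 3.4(a), it shows that his inclusion can be strict. The translation of an almost minimizing point in the proof is taken from the proof of [13, Theorem 5.5].

**THEOREM 7.1.** *Let $X$ be any Banach space. Let $f$ be l.s.c., finite at $x_0$, and bounded below by $-c(1+\|\cdot\|^2)$. Then*
$$\partial_A f(x_0)=\operatorname{Li}\partial_G f_\lambda=\limsup_{\lambda\downarrow0,\ u\to x_0,\ f_\lambda(u)\to f(x_0)}\partial_G f_\lambda(u).$$

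*Proof.* By Corollary 3.3, $\partial_A f(x_0)\subset\operatorname{Li}\partial_G f_\lambda\subset\operatorname{Ls}\partial_G f_\lambda$.

Let $x^*\in\operatorname{Ls}\partial_G f_\lambda$, and fix $L\in\mathcal F(X)$ and $\varepsilon>0$. By Theorem 2.2(ii), Lemma 2.1 and (2.2), there are $\lambda_n\to0$, $x_n\to x_0$ and $r_n>0$ such that $f_{\lambda_n}(x_n)\to f(x_0)$ and
$$f_{\lambda_n}(x_n+h)\ge f_{\lambda_n}(x_n)+\langle x^*,h\rangle-\varepsilon\|h\|\qquad\forall h\in r_nB_L.\tag{7.1}$$
Choose $\delta_n\in(0,\varepsilon r_n)$ with $\delta_n\to0$, and $v_n$ with
$$f(v_n)+\frac1{2\lambda_n}\|x_n-v_n\|^2\le f_{\lambda_n}(x_n)+\delta_n.\tag{7.2}$$
The quadratic minorant gives
$$\Bigl(\frac1{2\lambda_n}-2c\Bigr)\|x_n-v_n\|^2\le f_{\lambda_n}(x_n)+\delta_n+c(1+2\|x_n\|^2),$$
so $v_n\to x_0$. By (7.2) and lower semicontinuity, $f(v_n)\to f(x_0)$.

For $h\in r_nB_L$, (7.1) and (7.2) yield
$$f(v_n+h)\ge f_{\lambda_n}(x_n+h)-\frac1{2\lambda_n}\|x_n-v_n\|^2\ge f(v_n)+\langle x^*,h\rangle-\varepsilon\|h\|-\delta_n.$$
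Lemma 4.1 now gives $w_n\to x_0$ with $f(w_n)\to f(x_0)$ and $x^*\in\partial_{L,2\varepsilon}f(w_n)$. Since $L$ and $\varepsilon$ are arbitrary, Lemma 2.1 shows that $x^*\in\partial_A f(x_0)$. $\square$

## References

1. H. Attouch, *Variational Convergence for Functions and Operators*, Pitman, London, 1984.
2. J. Benoist, Approximation and regularization of arbitrary sets in finite dimension, *Set-Valued Anal.* **2** (1994) 95–115.
3. J.M. Borwein and S. Fitzpatrick, Weak\* sequential compactness and bornological limit derivatives, *J. Convex Anal.* **2** (1995) 59–67.
4. F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley-Interscience, New York, 1983.
5. R. Correa, P. Pérez-Aros and J.P. Santander, Duality for the Γ-convergence of convex functions, arXiv:2509.21863, 2025.
6. J. Diestel, *Sequences and Series in Banach Spaces*, Springer, New York, 1984.
7. I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* **47** (1974) 324–353.
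8. M. Geoffroy and M. Lassonde, Stability of slopes and subdifferentials, *Set-Valued Anal.* **11** (2003) 257–271.
9. P. Hájek, V. Montesinos, J. Vanderwerff and V. Zizler, *Biorthogonal Systems in Banach Spaces*, Springer, New York, 2008.
10. A.D. Ioffe, Approximate subdifferentials and applications I: The finite-dimensional theory, *Trans. Amer. Math. Soc.* **281** (1984) 389–416.
11. A.D. Ioffe, Approximate subdifferentials and applications II, *Mathematika* **33** (1986) 111–128.
12. A.D. Ioffe, Approximate subdifferentials and applications 3: The metric theory, *Mathematika* **36** (1989) 1–38.
13. A. Jourani, Limit superior of subdifferentials of uniformly convergent functions, *Positivity* **3** (1999) 33–47.
14. M. Lassonde, Subdifferential stability and subdifferential sum rules, arXiv:1812.11464, 2019.
15. Yu.S. Ledyaev and J.S. Treiman, Sub- and supergradients of envelopes, semicontinuous closures, and limits of sequences of functions, *Russian Math. Surveys* **67** (2012) 345–373.
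16. P.J. Nyikos, Metrizability and the Fréchet–Urysohn property in topological groups, *Proc. Amer. Math. Soc.* **83** (1981) 793–801.
17. J.-P. Penot, On the interchange of subdifferentiation and epi-convergence, *J. Math. Anal. Appl.* **196** (1995) 676–698.
18. R.T. Rockafellar and R.J-B Wets, *Variational Analysis*, Springer, Berlin, 1998.
19. D. Zagrodny, On the weak\* convergence of subdifferentials of convex functions, *J. Convex Anal.* **12** (2005) 213–219.
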